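# Conformal Off-Policy Evaluation with Unknown Dynamics: A Sharp Cutoff at $(H/\kappa)^{\kappa}$ Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal off-policy evaluation reweights logged returns by the likelihood ratio of *outcomes* under the target and behavior policies. This ratio can be moderate even when the ratio of *action* probabilities is exponential in the horizon $H$, but it depends on the unknown dynamics. We determine the cost of not knowing it. Suppose that the one-step Kullback–Leibler divergences between the transitions under the two policies sum to at most $\kappa$ along every path, and that individual steps have small effects, as in a finely sampled diffusion. For $1\ll\kappa\ll H$, we prove a cutoff at $(H/\kappa)^{(1+o(1))\kappa}$ trajectories. Above it, explicit signed weights give valid prediction intervals of nearly oracle length. Below it, no method improves in the worst case on ignoring the data. For fixed $\kappa$, we compute the exact limiting minimax error, which drops at each integer power of $H$. For general dynamics, we determine the sample complexity up to constants in the exponent. The method applies to arbitrary state spaces and needs no model, function class or mixing assumption.

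## I. Introduction

Off-policy evaluation (OPE) predicts the performance of a target policy from trajectories logged under a behavior policy. Importance sampling does this without a model, by multiplying $H$ ratios of action probabilities. It typically needs $e^{\Theta(H)}$ trajectories, even if the actions barely affect the system.

Foffano, Russo and Proutiere [1] construct prediction intervals from a better weight, the likelihood ratio $w(x,y)$ of the initial state and the return. Their intervals are valid when $w$ is known. To learn $w$, however, they either simulate a fitted model or regress on the same product of action ratios. They identify better estimation of this ratio as the most significant direction left open.

The gap is large. If the state–reward paths under the two policies are at Kullback–Leibler (KL) divergence $\kappa$, importance sampling with their *known* likelihood ratio needs about $e^{\kappa}$ samples, provided the log-ratio concentrates [6]. We ask how many are needed when only the policies are known.

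Our contributions are as follows.

1. **A sharp cutoff (Theorem 1).** With a pathwise KL budget $\kappa$ and small steps, the answer is $(H/\kappa)^{(1+o(1))\kappa}$. The same threshold governs prediction intervals, the policy value, and the estimation of $w$.
2. **The exact error (Theorem 2).** For fixed $\kappa$ and $H^k\ll n\ll H^{k+1}$ trajectories, the minimax error converges to half the $L^1$ distance from a Gaussian likelihood ratio to the polynomials of degree $k$.
3. **General dynamics (Theorem 3).** With a pathwise Hellinger budget $D$ and steps of any size, the answer at fixed accuracy is $(eH/D)^{\Theta(D)}$. It is polynomial in $H$ exactly when $D=O(1)$, and subexponential exactly when $D=o(H)$.
4. **Bounded weights are not enough (Theorem 4).** Without a pathwise budget, exponentially many trajectories are needed even if the likelihood ratio of the whole state–reward path is at most $2$.

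The upper bounds replace the product of action ratios by a low-degree polynomial in these ratios. This polynomial is a poor approximation of the product itself. The two become close after conditioning on the states and rewards, which is all that calibration requires.

## II. Related work

### A. Off-Policy Evaluation

Rowland et al. [4] introduced return-conditioned weights and proposed learning them by regression. Liu, Bacon and Brunskill [5] showed that such a regression can simply reproduce ordinary importance sampling. Standard ways around the exponential dependence on $H$ use function classes [7], small state spaces [8], or mixing [9].

Expansion around the behavior policy is an established idea. Tang, Valko and Munos [10] expand the value in centered action ratios, and prove convergence when the policies differ by less than the inverse effective horizon. Farias et al. [11] use such expansions in mixing systems. Without mixing, Johari, Peng and Xing [12] bound the bias of the first-order estimator by $O(H^2\delta^2)$, where $\delta$ is the one-step effect in total variation. That bound is uninformative at the diffusive scale $\delta\asymp H^{-1/2}$. Low-degree weights also appear in network experiments, where the outcome is assumed to be a low-degree polynomial [13]. We use the same expansion. What is new is its control through the divergence of the transitions, its optimal summation, and the matching lower bounds.

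Several other tools have precedents. Random truncation of a series is used in [14], and lower bounds through polynomial approximation in [15]. Proposition 8 is a dual form of the restricted-range phenomenon for weighted polynomials [16]. Hiding structure in a large random state space is a standard device [17].

### B. Conformal Prediction

Weighted conformal prediction [2] was applied to contextual bandits in [3], and to sequential decisions in [1], [18]. The infinite-horizon method of [19] has an asymptotic guarantee that depends on the errors of estimated weights and of a return model. Our weights can be negative, so weighted exchangeability does not apply. We obtain finite-sample coverage from a uniform deviation bound, in the spirit of the confidence bands of [20].

## III. Preliminaries

### A. Off-policy evaluation in Markov Decision Processes

An *instance* consists of a Markov Decision Process (MDP) with horizon $H$, a behavior policy $\pi^b$ and a target policy $\pi$. The state and action spaces are standard Borel. Given $(x_t,a_t)$, the pair $(r_t,x_{t+1})$ has law $T_t(\cdot|x_t,a_t)$. The learner knows the spaces and the policies, but neither the kernels nor the initial distribution. It observes $n$ independent trajectories under $\pi^b$.

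We write $X=x_1$ and $Y=\sum_t r_t$, and normalize returns so that $Y\in[0,1]$. The *path* $\Gamma=(x_1,r_1,x_2,\dots,r_H,x_{H+1})$ is the trajectory with the actions removed. Expectations without a superscript are under $\pi^b$.

**Assumption 1.** *For all $t$ and $x$, $\pi_t(\cdot|x)\ll\pi^b_t(\cdot|x)$. For a fixed $\sigma\ge1$, the centered action ratios satisfy*
$$\xi_t:=\frac{d\pi_t}{d\pi_t^b}(a_t|x_t)-1,\qquad \mathbb E[\xi_t^2\mid x_t]\le\sigma^2 .$$

Let $K_t^\pi(\cdot|x)=\int T_t(\cdot|x,a)\pi_t(da|x)$, and define $K_t^b$ likewise. Put
$$\eta_t=\frac{dK_t^\pi(\cdot|x_t)}{dK_t^b(\cdot|x_t)}(r_t,x_{t+1})-1,\qquad L_\theta=\prod_{t=1}^H(1+\theta\eta_t),\quad\theta\in\mathbb C .$$
The learner can compute $\xi_t$ but not $\eta_t$. The likelihood ratio of $\Gamma$ is $L=L_1$, and the weight used in [1] is $w(X,Y)=\mathbb E[L\mid X,Y]$.

The $\eta_t$ are martingale differences for the filtration $\mathcal F_t$ generated by $(x_1,r_1,\dots,r_t,x_{t+1})$. We often use the following fact. If $U_t\ge0$ is adapted, $c_t\ge0$ is predictable, $\mathbb E[U_t|\mathcal F_{t-1}]\le1+c_t$, and $\sum_tc_t\le c$ almost surely, then
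$$\mathbb E\prod_tU_t\le e^{c}.\tag{1}$$
Indeed, $\prod_{s\le t}U_se^{-c_s}$ is a supermartingale.

### B. Measuring the effect of the policy shift

Define
$$h_t^2=\mathbb E[(\sqrt{1+\eta_t}-1)^2|x_t],\quad \mathrm{kl}_t=\mathbb E[(1+\eta_t)\log(1+\eta_t)|x_t],\quad m_t=\mathbb E[|\eta_t|^3|x_t].$$
We study two classes of instances satisfying Assumption 1. The inequalities are required almost surely under $\pi^b$.

- The *general class* $\mathcal M_H(D)$ is defined by $\sum_th_t^2\le D$.
- The *diffusive class* $\mathcal G_H(\kappa,\beta)$ is defined by $\sum_t\mathrm{kl}_t\le\kappa$ and $\sum_tm_t\le\beta\kappa$.

Taking $\beta$ small is a Lyapunov condition, saying that the divergence accumulates in small increments. Neither class requires the policies to be close.

*Controlled diffusions.* Let $x_{t+1}=x_t+f_t(x_t,a_t)/H+G_t/\sqrt H$ in any dimension, with standard Gaussian noise and an unknown measurable drift satisfying $\|f_t\|\le B\le\sqrt H$. Let the rewards be functions of the states. Both $\mathrm{kl}_t$ and $m_t$ are jointly convex divergences, so it suffices to bound them for two unit Gaussians with means at most $2B/\sqrt H$ apart. This gives $\kappa=2B^2$ and $\beta=O(B/\sqrt H)$.

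*Rare events.* Suppose that each step follows an action-independent kernel with probability $1-B/H$, as when frequent price decisions modulate a bounded arrival rate. Then $D=2B$.

*Few critical decisions.* If the action affects the transition at no more than $B$ steps of each path, at unknown states, then again $D=2B$.

### C. Performance criteria

Fix $\alpha\in(0,1)$ and a class $\mathcal C$ of instances. A possibly randomized procedure $\hat C_n$ is *valid* if, on every instance of $\mathcal C$,
$$\mathbb P[Y\in\hat C_n(X)]\ge1-\alpha .$$
The probability is over the data and a fresh trajectory under $\pi$.

Let $\ell_\alpha$ be the infimum length of an interval of target probability at least $1-\alpha$. For $0<\epsilon<\min(\alpha,1-\alpha)$, a valid procedure is *$\epsilon$-tight* if its expected Lebesgue measure is at most $\ell_{\alpha-\epsilon}+\epsilon$ on every instance.

For the value $J=\mathbb E^\pi[Y]$, the minimax error is
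$$R_n(\mathcal C)=\inf_{\hat J}\sup_{\mathcal C}\mathbb E|\hat J-J| .$$

Without any data, the estimate $\hat J=1/2$ has error at most $1/2$. Likewise, returning $[0,1]$ with probability $1-\alpha$, and the empty set otherwise, is valid with expected length $1-\alpha$.

## IV. Conformalized Off-Policy Evaluation with signed weights

Let $W$ be a square-integrable function of a trajectory, possibly negative. Define its *bias* by
$$\Delta(W)=\tfrac12\,\mathbb E\big|\mathbb E[W|\Gamma]-L\big| .$$
Write $W_i$ for its value on the $i$-th trajectory. Since $|Y-\frac12|\le\frac12$, the estimator $\hat J=\frac12+\frac1n\sum_iW_i(Y_i-\frac12)$ satisfies
$$\mathbb E|\hat J-J|\le\Delta(W)+\tfrac12\sqrt{\mathbb EW^2/n}.\tag{2}$$

### A. Prediction intervals

Take a score $s$, which may have been trained on separate data. Set $V=s(X,Y)$ and $V_i=s(X_i,Y_i)$. For an interval $I$, let
$$\hat P(I)=\frac12+\frac1n\sum_{i=1}^nW_i\Big(\mathbf 1\{V_i\in I\}-\frac12\Big).$$
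Given a margin $u$, consider the empty set and the closed intervals with endpoints among the $V_i$. Let $\hat I$ be a shortest one with $\hat P(\hat I)\ge1-\alpha+u$, or $\hat I=\mathbb R$ if there is none. Output
$$\hat C_n(x)=\{y\in[0,1]:s(x,y)\in\hat I\}.\tag{3}$$
As with the asymmetric scores of [1], the two endpoints move separately.

**Proposition 1.** *If $\Delta(W)+9\sqrt{\mathbb EW^2/n}\le u\le\alpha$ throughout a class, then (3) is valid on it. If also $4u\le\epsilon$, then with probability at least $1-4u^2/\epsilon^2$, the interval $\hat I$ is no longer than any interval $I$ with $\mathbb P^\pi(V\in I)\ge1-\alpha+\epsilon$. In particular, the score $s(x,y)=y$ gives an $\epsilon$-tight procedure when $u\le\epsilon^{3/2}/4$.*

*Proof.* For every $I$,
$$\big|\mathbb E\hat P(I)-\mathbb P^\pi(V\in I)\big|=\Big|\mathbb E\big[(\mathbb E[W|\Gamma]-L)(\mathbf 1\{V\in I\}-\tfrac12)\big]\Big|\le\Delta(W).$$
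Let $N=\sup_I|\hat P(I)-\mathbb E\hat P(I)|$. To bound its $L^2$ norm, symmetrize the terms $W_i\mathbf 1\{V_i\in I\}$ and sort the scores. A sum over an interval is then a difference of two partial sums with independent signs. Symmetrization, this difference, and Doob's inequality each cost a factor $2$. The terms $W_i/2$ contribute at most $\frac12\sqrt{\mathbb EW^2/n}$. Hence $\|N\|_2\le9\sqrt{\mathbb EW^2/n}$.

Given the data, the coverage is at least $1-\alpha+u-\Delta(W)-N$. This also holds when $\hat I=\mathbb R$, because $u\le\alpha$. Taking expectations proves validity.

If $N\le\epsilon/2$, every interval of target probability at least $1-\alpha+\epsilon$ has $\hat P(I)\ge1-\alpha+u$. Shrinking it to the scores it contains leaves $\hat P(I)$ unchanged. Finally, $\mathbb P(N>\epsilon/2)\le4u^2/\epsilon^2$, and the output always has length at most one. ∎

### B. Learning the return weight

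The coverage bounds of [1] are stated in terms of $\Delta_w=\frac12\mathbb E|\hat w(X,Y)-w(X,Y)|$, with $\hat w$ held fixed. Signed weights control this quantity too.

**Proposition 2.** *Suppose that $(X,Y)$ takes at most $M$ values. Let $\hat w(x,y)$ be the positive part of the average of the $W_i$ with $(X_i,Y_i)=(x,y)$, or zero if there are none. Then*
$$\mathbb E\Delta_w\le\Delta(W)+\sqrt{M\,\mathbb EW^2/(2n)} .$$

*Proof.* Let $\bar w=\mathbb E[W|X,Y]$. Jensen's inequality gives $\frac12\mathbb E|\bar w-w|\le\Delta(W)$.

Consider a cell with probability $p$, conditional second moment $v$, and sample count $N$. Its average has mean squared error about $\bar w$ at most $2v\,\mathbb E[1/(N+1)]\le2v/(np)$. Summing over cells, the expected $L^1$ error is at most $\sum\sqrt{2pv/n}\le\sqrt{2M\,\mathbb EW^2/n}$. Taking positive parts cannot increase the distance to $w\ge0$. ∎

## V. Offline estimation of the likelihood ratios

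We now construct computable weights with small bias and small second moment.

### A. Polynomial weights

Define the elementary symmetric polynomials by $\prod_t(1+\theta\xi_t)=\sum_j\theta^je_j(\xi)$. We use
$$W=\sum_{j=0}^k\lambda_je_j(\xi).\tag{4}$$
Ordinary importance sampling is the case $k=H$, $\lambda_j=1$.

**Proposition 3.** *For every $j$, $\mathbb E[e_j(\xi)|\Gamma]=e_j(\eta)$ and $\mathbb Ee_j(\xi)^2\le\binom Hj\sigma^{2j}$. If $1\le k\le H$ and $|\lambda_j|\le1$ for all $j$, then*
$$\mathbb EW^2\le(k+1)(e\sigma^2H/k)^k.\tag{5}$$

*Proof.* In the recursion
$$e_j(\xi_{1:t})=e_j(\xi_{1:t-1})+\xi_te_{j-1}(\xi_{1:t-1}),\tag{6}$$
the two terms are orthogonal, since $\xi_t$ is centered given the history before $a_t$. Pascal's rule gives the moment bound by induction. Cauchy–Schwarz and $\sum_{j\le k}\binom Hj\le(eH/k)^k$ then give (5).

For $\theta\in[0,1]$, the policy $(1-\theta)\pi^b+\theta\pi$ has trajectory density $\prod_t(1+\theta\xi_t)$ relative to $\pi^b$. Its path has kernels $(1-\theta)K_t^b+\theta K_t^\pi$, and hence density $L_\theta$. Therefore $\mathbb E[\prod_t(1+\theta\xi_t)|\Gamma]=L_\theta$. Equality at $H+1$ values of $\theta$ identifies the coefficients. ∎

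### B. Selecting the coefficients

By Proposition 3, the bias is the error made in recovering $L_1$ from the Taylor coefficients of $L_\theta$ at zero up to order $k$. We bound it through the growth of $L_\theta$ in the complex plane.

**Proposition 4.**

*(a) On $\mathcal M_H(D)$, the choice $\lambda_j=1$ with $k\ge24D$ gives*
$$\Delta(W)\le\tfrac12(6eD/k)^{k/2}.$$

*(b) On $\mathcal G_H(\kappa,\beta)$, let $0<\gamma\le1$, let $k\ge(1+\gamma)\kappa$, and set*
$$\lambda_j=\mathbb P\big[\,2\cdot\mathrm{Poisson}(\kappa/2)\le k-j\,\big].\tag{7}$$
*Then*
$$\Delta(W)\le\frac{3}{2\gamma}\exp\big(-\kappa(\gamma^2/6-9\beta)\big).$$

*Proof.* Let $\psi(\theta)=\sum_i\psi_i\theta^i$ be entire with $\psi(1)=1$, and take $\lambda_j=\sum_{i\le k-j}\psi_i$. Write $\psi(\theta)L_\theta=\sum_iA_i\theta^i$. Then $\mathbb E[W|\Gamma]=\sum_{i\le k}A_i$, whereas $L=\sum_iA_i$. If $\mathbb E|\psi(\theta)L_\theta|\le B$ on the circle $|\theta|=r>1$, Cauchy's formula gives $\mathbb E|A_i|\le Br^{-i}$. Hence
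$$\Delta(W)\le\frac{Br^{-k}}{2(r-1)}.\tag{8}$$

(a) Take $\psi=1$ and put $d_t=\sqrt{1+\eta_t}-1$. Then $\eta_t=2d_t+d_t^2$, so $2\mathbb E[d_t|x_t]=-h_t^2$ and
$$1+\theta\eta_t=(1+\theta d_t)^2+\theta(1-\theta)d_t^2 .$$
For $|\theta|=r\ge2$, it follows that
$$\mathbb E[|1+\theta\eta_t|\mid x_t]\le1+h_t^2\big(r^2-\operatorname{Re}\theta+r|1-\theta|\big)\le1+3r^2h_t^2 .$$
By (1), we may take $B=e^{3r^2D}$. Choose $r^2=k/(6D)$ in (8).

(b) For every complex $z=x+iy$,
$$|1+z|\le1+x+y^2/2+|z|^3.\tag{9}$$
For $|z|\le\frac12$, this follows from $|1+z|\le1+x+y^2/(2(1+x))$ and $1/(1+x)\le1+2|x|$. For $|z|>\frac12$, it follows from $|1+z|\le1+x+|z|^2/2$.

Taylor's theorem also gives, for $x\ge-1$,
$$(1+x)\log(1+x)-x\ge x^2/2-x^3/6.\tag{10}$$
Consequently,
$$\mathbb E[\eta_t^2|x_t]\le2\,\mathrm{kl}_t+m_t/3.\tag{11}$$
Combining (9), (11) and (1), we obtain for $|\theta|\le2$
$$\mathbb E|L_\theta|\le\exp\big(\kappa(\operatorname{Im}\theta)^2+9\beta\kappa\big).$$

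The leading term grows only in the imaginary direction. The multiplier $\psi(\theta)=e^{\kappa(\theta^2-1)/2}$, which yields the coefficients (7), spreads this growth evenly around the circle:
$$\mathbb E|\psi(\theta)L_\theta|\le\exp\big(\kappa(|\theta|^2-1)/2+9\beta\kappa\big).$$
Take $r^2=1+\gamma$ in (8). We have $r-1\ge\gamma/3$, and (10) gives $(1+\gamma)\log(1+\gamma)-\gamma\ge\gamma^2/3$. The bound follows. ∎

The multiplier gives the sharp constant. Without it, the same argument would require degree about $2e\kappa$.

For fixed $\kappa$, we can identify asymptotically optimal coefficients. Let $G$ be standard Gaussian, and define
$$\mathcal E_k(\kappa)=\frac12\min_{\deg P\le k}\mathbb E\Big|e^{\sqrt{2\kappa}\,G-\kappa}-P(G)\Big|.\tag{12}$$
The Hermite polynomials are defined by $e^{sz-s^2/2}=\sum_js^j\mathrm{He}_j(z)/j!$.

**Proposition 5.** *Fix $\kappa>0$ and $k\ge0$, and put $c=\sqrt{2\kappa}$. Write a minimizer in (12) as $P=\sum_{j\le k}\lambda_jc^j\mathrm{He}_j/j!$, and use these $\lambda_j$ in (4). If $H\to\infty$ and $\beta\to0$, then $\mathbb EW^2=O(H^k)$ and*
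$$\limsup\ \sup_{\mathcal G_H(\kappa,\beta)}\Delta(W)\le\mathcal E_k(\kappa).$$

*Proof.* The moment bound follows from Proposition 3. For the bias, take any sequence of instances in these classes. By (11),
$$Q:=\sum_{t\le H}\mathbb E[\eta_t^2|\mathcal F_{t-1}]\le c_H^2:=2\kappa+\beta\kappa/3 .$$
Extend $\eta$ to a sequence $\tilde\eta$ of length $2H$ by appending $H$ independent random signs, each multiplied by $\sqrt{(c_H^2-Q)/H}$. This is a martingale difference sequence whose conditional variances sum to exactly $c_H^2$.

Let $\tilde L_\theta=\prod_t(1+\theta\tilde\eta_t)$. Since $\mathbb E[\tilde L_\theta|\Gamma]=L_\theta$, Jensen's inequality gives
$$2\Delta(W)\le\mathbb E\Big|\tilde L_1-\sum_{j\le k}\lambda_je_j(\tilde\eta)\Big|.\tag{13}$$

We have $\sum_t\mathbb E|\tilde\eta_t|^3\le\beta\kappa+c_H^3/\sqrt H\to0$. Thus $\max_t|\tilde\eta_t|\to0$ in $L^3$, and all power sums of order at least three vanish in probability.

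The von Bahr–Esseen inequality [21] states that $\mathbb E|\sum U_t|^{3/2}\le2\sum\mathbb E|U_t|^{3/2}$ for martingale differences $U_t$. Applied to the conditionally centered squares, it gives $\sum_t\tilde\eta_t^2\to c^2$ in probability. By McLeish's theorem [22], a martingale difference array whose maximum vanishes in $L^2$ and whose sum of squares tends to $c^2$ has sum converging in law to $cG$.

Expanding the logarithm and using Newton's identities now gives, jointly in law,
$$\tilde L_1\Rightarrow e^{cG-c^2/2},\qquad e_j(\tilde\eta)\Rightarrow c^j\mathrm{He}_j(G)/j!\quad(j\le k).$$
By (1), $\mathbb E|\tilde L_\theta|^2\le e^{c_H^2}$ for $|\theta|=1$. Hence $\tilde L_1$ and, by Cauchy's formula, the $e_j(\tilde\eta)$ are bounded in $L^2$. By uniform integrability, the right side of (13) converges to $2\mathcal E_k(\kappa)$. ∎

### C. Algorithm

> **Algorithm 1: Off-policy prediction with polynomial weights**
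>
> **Input:** trajectories, policies, a score, a level $\alpha$, and a bound $D$ or $(\kappa,\beta)$.
>
> 1. Choose $k$ and $\lambda_0,\dots,\lambda_k$ as in Proposition 4.
> 2. Compute each $W_i$ by recursion (6).
> 3. Choose $u\ge\Delta(W)+9\sqrt{\mathbb EW^2/n}$, using Proposition 4 and (5).
> 4. Return the set (3), or $[0,1]$ if $u>\alpha$.

Each weight costs $O(Hk)$ arithmetic operations. Intermediate states enter only through the action probabilities.

## VI. Hard instances

### A. Environment

All our lower bounds use two actions, $\pm1$. The behavior policy is uniform and the target always plays $+1$, so Assumption 1 holds.

A *scheme* consists of a finite alphabet $\mathcal Z$, kernels $Q_t(z_t|z_{1:t-1},a_t)$ generating signals, and a function $g:\mathcal Z^H\to[-1,1]$. Put
$$\bar g(a)=\mathbb E[g(z_{1:H})\mid a_{1:H}=a],\qquad\mu=\bar g(1,\dots,1),\qquad\nu=\mathbb E\,\bar g(a)^2 .$$
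We always take $\mu\ge0$. Thus $\mu$ is the effect under the target policy, and $\nu$ measures its visibility in the logs. Taking the signal history as the state defines the variables $\eta_t$ of the scheme.

**Proposition 6.** *Let $\mathcal C$ be $\mathcal M_H(D)$, $\mathcal G_H(\kappa,\beta)$, or the class defined by $L\le2$. If a scheme satisfies the defining inequalities of $\mathcal C$, then*
$$R_n(\mathcal C)\ge\frac\mu2\big(1-\sqrt{2n\nu}\big).\tag{14}$$
*Moreover, every procedure valid on $\mathcal C$ satisfies*
$$\sup\mathbb E|\hat C_n(X)|\ge1-\frac{2\alpha}{1+\mu}-\sqrt{2n\nu},\tag{15}$$
*where the supremum is over the instances of $\mathcal C$ with $\mathbb P^\pi(Y=0)=(1+\mu)/2$. Finite state spaces suffice for both bounds.*

*Proof.* Give $\mathcal Z$ a cyclic group structure. Fix an integer $N$ and masks $U_{t,i}\in\mathcal Z^t$ for $t\le H$ and $i\le N$. The initial state is fixed. At step $t$, the MDP draws $z_t$ and an independent uniform index $I_t\le N$, and moves to
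$$x_{t+1}=(I_t,\ z_{1:t}+U_{t,I_t}).$$
For fixed masks the state determines the signal history, so this is an MDP.

All rewards are zero except the last. In the two versions $M_\pm$, it is Bernoulli with parameter $(1\pm g(z_{1:H}))/2$. The indices and the last reward do not depend on the actions given the signals. Both versions therefore have the same $\eta_t$ as the scheme and belong to $\mathcal C$. Their values are $(1\pm\mu)/2$.

Now draw the masks independently and uniformly. Except with probability $Hn^2/N$, no mask is used twice in the data. On that event, the masked words are uniform and independent of the indices, actions and rewards. The two averaged data laws then differ only through $n$ independent copies of $(a,Y)$.

Given $a$, the return is Bernoulli with parameter $(1\pm\bar g(a))/2$. The squared Hellinger distance between these two laws is $2-2\sqrt{1-\bar g(a)^2}\le2\bar g(a)^2$. The averaged data laws are therefore within total variation
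$$\sqrt{2n\nu}+Hn^2/N .$$
The two-point bound for absolute loss gives (14) as $N\to\infty$.

For (15), multiply the last reward by an independent uniform variable on $[0,1]$. This changes neither $\eta_t$ nor the total variation bound. Under $M_+$, the miscoverage is at least
$$\tfrac{1+\mu}{2}\big(1-\mathbb E|\hat C_n\cap[0,1]|\big).$$
Validity forces $\mathbb E|\hat C_n\cap[0,1]|\ge1-2\alpha/(1+\mu)$ for every choice of masks. Average over the masks and transfer this bound to $M_-$, where $\mathbb P^\pi(Y=0)=(1+\mu)/2$. ∎

### B. A Gaussian signal

Let $H\ge12\kappa$ and $\delta=\sqrt{2\kappa/H}$, and let $\varphi$ be the standard Gaussian density. Given $a_t$, draw $z_t$ with density
$$\varphi(z)\,(1+a_t\sin\delta z).\tag{16}$$
Under $\pi^b$, the sum $S=H^{-1/2}\sum_tz_t$ is exactly standard Gaussian. The terminal function will have the form $g(S)$. Call $g:\mathbb R\to[-1,1]$ *$k$-orthogonal* if $\mathbb E[g(G)P(G)]=0$ for all polynomials $P$ of degree at most $k$.

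**Proposition 7.** *The signals (16) satisfy the inequalities defining $\mathcal G_H(\kappa,\beta)$ whenever $\beta\ge5\sqrt{\kappa/H}$. If $g$ is $k$-orthogonal, then*
$$\nu\le2(6\kappa/H)^{k+1}.$$
*There are finite-alphabet schemes satisfying the same defining inequalities, with terminal function centered under $\pi^b$, whose parameters $(\mu,\nu)$ are arbitrarily close to those of (16).*

*Proof.* Here $\eta_t=\sin\delta z_t$. Thus $\sum_tm_t\le H\delta^3\mathbb E|G|^3\le5\kappa\sqrt{\kappa/H}$. By symmetry, $\mathrm{kl}_t=\mathbb EF(\delta G)$ with
$$F(x)=\tfrac12\sum_\pm(1\pm\sin x)\log(1\pm\sin x).$$
On $[0,\pi/2)$ we have $F'(x)=\cos x\int_0^x\sec y\,dy\le x$. For $x\ge\pi/2$ we have $F(x)\le\log2\le x^2/2$. Since $F$ is even, $F(x)\le x^2/2$ everywhere, and $\sum_t\mathrm{kl}_t\le\kappa$.

Let $Tf=\mathbb E[f(S)|a]$, which defines an $L^2$ contraction. For complex $s$, Gaussian integration gives
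$$\mathbb E[e^{sS-s^2/2}|a]=\prod_{t=1}^H\Big(1+a_te^{-\delta^2/2}\sin(\delta s/\sqrt H)\Big).\tag{17}$$
For every complex $x$, $1+|\sin x|^2\le\cosh^2|x|\le e^{|x|^2}$. The $L^2$ norm of (17) over uniform $a$ is therefore at most $e^{\delta^2|s|^2/2}$.

Its $j$-th Taylor coefficient is $T\mathrm{He}_j/j!$. For $j\ge1$, Cauchy's formula on $|s|=\sqrt j/\delta$ yields
$$\|T\mathrm{He}_j\|_2^2/j!\le j!\,(e\delta^2/j)^j\le(6\kappa/H)^j .$$
Expand $g$ in the orthonormal basis $\mathrm{He}_j/\sqrt{j!}$. Only indices $j>k$ occur, and the squared coefficients sum to at most one. Cauchy–Schwarz gives $\nu\le\sum_{j>k}(6\kappa/H)^j$, which proves the bound.

Finally, replace each $z_t$ by its cell in a finite partition of $\mathbb R$. Replace $g(S)$ by its conditional expectation under $\pi^b$ given the cells. By Jensen's inequality, $\mathrm{kl}_t$ and $m_t$ can only decrease. Along refining partitions that generate the Borel sets, the new terminal function converges to $g(S)$ in $L^1$. Given $a$, the signals have density at most $2^H$ relative to their behavior law. Hence $\bar g(a)$ converges for each of the finitely many $a$. ∎

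It remains to find a $k$-orthogonal function that is close to one where the target law of $S$ concentrates.

**Proposition 8.** *Fix $0<\gamma<1/3$. Let $k=\lfloor(1-3\gamma)\kappa\rfloor$ and $z_0=\sqrt{2(1-\gamma)\kappa}$. As $\kappa\to\infty$, there are $k$-orthogonal functions with $\inf_{z\ge z_0}g(z)\to1$.*

*Proof.* Let $\phi_j$ be the orthonormal Hermite functions in $L^2(\mathbb R,dz)$. The first $k+1$ of them span $\{P(z)e^{-z^2/2}:\deg P\le k\}$. They satisfy $\|\phi_j\|_\infty\le1$ [23] and
$$z\phi_j=\sqrt{(j+1)/2}\,\phi_{j+1}+\sqrt{j/2}\,\phi_{j-1}.$$
Multiplication by $z$ therefore has norm at most $\sqrt{2(i+1)}$ on the span of $\phi_0,\dots,\phi_i$.

Put $l=\lfloor\gamma\kappa\rfloor$. For $j\le k$, iteration gives $\|z^l\phi_j\|_2\le(2(k+l))^{l/2}$. By Cauchy–Schwarz, $c_j:=\int_{z_0}^\infty\phi_j$ satisfies
$$|c_j|\le\|z^l\phi_j\|_2\Big(\int_{z_0}^\infty z^{-2l}dz\Big)^{1/2}\le\sqrt{z_0}\Big(\frac{1-2\gamma}{1-\gamma}\Big)^{l/2}.$$
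Thus $\omega:=\sum_{j\le k}|c_j|\to0$. Define
$$g=\frac{1}{1+\omega}\Big(\mathbf 1_{[z_0,\infty)}-\sum_{j\le k}c_j\phi_j\Big).$$
Then $|g|\le1$ and $\int g\phi_j=0$ for $j\le k$, so $g$ is $k$-orthogonal. On $[z_0,\infty)$ it is at least $(1-\omega)/(1+\omega)$. ∎

## VII. Results and discussion

### A. The cutoff

**Theorem 1.** *Let $H\to\infty$, $\kappa\to\infty$ and $5\sqrt{\kappa/H}\le\beta\to0$. Write $\mathcal G=\mathcal G_H(\kappa,\beta)$. Fix $\alpha,\gamma\in(0,1)$ and $0<\epsilon<\min(\alpha,1-\alpha)$.*

*(i) If $n\ge(H/\kappa)^{(1+\gamma)\kappa}$, then $R_n(\mathcal G)\to0$. Moreover, Algorithm 1 with $k=\lceil(1+\gamma/2)\kappa\rceil$, $u=\epsilon^{3/2}/4$ and $s(x,y)=y$ is valid and $\epsilon$-tight for all large $H$.*

*(ii) If $n\le(H/\kappa)^{(1-\gamma)\kappa}$, then $R_n(\mathcal G)\to1/2$. Moreover, every valid procedure has expected length at least $1-\alpha-o(1)$ on an instance whose target return equals zero with probability $1-o(1)$.*

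*Proof.* (i) Proposition 4(b), applied with $\gamma/2$, gives $\Delta(W)\to0$ uniformly on $\mathcal G$. Since $H/\kappa\to\infty$, (5) gives
$$\log\mathbb EW^2\le(1+\gamma/2+o(1))\,\kappa\log(H/\kappa).$$
Hence $\mathbb EW^2/n\to0$. Apply (2) and Proposition 1.

(ii) Use the signals (16) and the function of Proposition 8 with parameter $\gamma/4$. Under $\pi$, the signals are independent, with mean $\delta e^{-\delta^2/2}$ and second moment one. So $S$ has mean $\sqrt{2\kappa}\,e^{-\kappa/H}$ and variance at most one. By Chebyshev's inequality, $S\ge z_0$ with probability tending to one, and $\mu\to1$.

Proposition 7 gives $\nu\le2(6\kappa/H)^{(1-3\gamma/4)\kappa}$, so $n\nu\to0$. Discretize finely enough to preserve both limits, and apply Proposition 6. ∎

### B. The exact error at a fixed divergence

**Theorem 2.** *Fix $\kappa>0$ and an integer $k\ge0$. Let $H\to\infty$ and $5\sqrt{\kappa/H}\le\beta\to0$. If $n/H^k\to\infty$ and $n/H^{k+1}\to0$, then*
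$$R_n(\mathcal G_H(\kappa,\beta))\longrightarrow\mathcal E_k(\kappa).$$

*Proof.* The upper bound follows from (2) and Proposition 5.

For the lower bound, let $c=\sqrt{2\kappa}$ and $f(z)=e^{cz-c^2/2}$. By the Hahn–Banach theorem in Gaussian $L^1$, some $k$-orthogonal $g$ satisfies $\mathbb E[g(G)f(G)]=2\mathcal E_k(\kappa)$. Use this $g$ with the signals (16). Proposition 7 gives $n\nu\to0$.

Let $f_H$ be the density of $S$ under $\pi$ relative to the standard Gaussian law. Jensen's inequality gives $\mathbb Ef_H(G)^2\le(1+\delta^2)^H\le e^{2\kappa}$. By (17), for every real $s$,
$$\mathbb E[f_H(G)e^{sG-s^2/2}]\longrightarrow e^{cs}=\mathbb E[f(G)e^{sG-s^2/2}].$$
Exponentials span a dense subspace of Gaussian $L^2$, so $f_H\to f$ weakly. Hence $\mu=\mathbb E[g(G)f_H(G)]\to2\mathcal E_k(\kappa)$. Discretize and apply (14). ∎

The limiting error is thus a step function of $\log n/\log H$. For instance, increasing the sample size from $H^{1.1}$ to $H^{1.9}$ does not improve it.

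Both theorems also settle the estimation problem raised in [1] on these classes.

**Corollary 1.** *Restrict the classes in Theorems 1 and 2 to instances where $(X,Y)$ takes at most $M$ values, for a fixed $M\ge2$. Then $\inf_{\hat w}\sup\mathbb E\Delta_w$ has the same limits as $R_n$.*

*Proof.* The upper bounds follow from Proposition 2, and from the estimate $\hat w=0$, for which $\Delta_w=1/2$.

In the instances used to bound $R_n$ from below, $X$ is fixed and $Y$ is a fair bit under $\pi^b$. Thus $J=\frac12+\frac14(w(1)-w(0))$. Substituting $\hat w$ gives an estimator with $|\hat J-J|\le\Delta_w$, so the lower bounds transfer. ∎

### C. General dynamics

**Theorem 3.** *Let $H\ge2$, $1\le D\le H$ and $0<\epsilon\le1/4$. Let $k_*$ be the largest integer $k\le H$ with $(D/k)^{k/2}\ge4\epsilon$. Then $R_n(\mathcal M_H(D))\le\epsilon$*
$$\text{if}\quad n\ge\frac1{\epsilon^2}\Big(\frac{2e\sigma^2H}{k_*}\Big)^{68k_*},\qquad\text{and only if}\quad n\ge\frac1{128\epsilon^2}\Big(\frac{eH}{k_*}\Big)^{k_*/12}.$$
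*For any fixed $\alpha$ and $0<\epsilon<\min(\alpha,1-\alpha)$, the least $n$ admitting an $\epsilon$-tight procedure on $\mathcal M_H(D)$ lies between $c_1(eH/D)^{D/24}$ and $(eH/D)^{c_2D}$. The positive constants depend only on $\alpha,\epsilon,\sigma$.*

*Proof.* Note that $k_*\ge\lfloor D\rfloor$, and that every positive integer $k\le k_*$ satisfies $(D/k)^{k/2}\ge4\epsilon$.

*Upper bounds.* Put $k_1=k_*+1$, and take $k=\min(H,34k_1)$ and $\lambda_j=1$. If $k=H$, the bias is zero. Otherwise $k_1>D$ and $(D/k_1)^{k_1/2}<4\epsilon$, so Proposition 4(a) gives
$$\Delta(W)\le\tfrac12\big(D/(2k_1)\big)^{17k_1}\le\epsilon/2 .$$
Since $k_*\le k\le68k_*$, (5) gives $\mathbb EW^2\le(2e\sigma^2H/k_*)^{68k_*}$. Apply (2).

For prediction, degree $\min(H,\lceil cD\rceil)$ makes $\Delta(W)\le\epsilon^{3/2}/8$ when $c=c(\epsilon)$ is large enough. Apply (5) and Proposition 1.

*Lower bounds.* Put $k=\min(k_*,\lfloor H/2\rfloor)$, $q=\lfloor H/k\rfloor\ge2$ and $\delta^2=\min(1,D/k)$. Fix $k$ disjoint blocks of $q$ steps. The first signal selects an independent uniform time $t_i$ in each block. At time $t_i$, the signal includes a sign $\zeta_i$ with conditional mean $\delta a_{t_i}$. No other action is recorded.

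Each recording step has
$$h_t^2\le2-\sqrt{1+\delta}-\sqrt{1-\delta}\le(2-\sqrt2)\delta^2 ,$$
because the middle expression is a power series in $\delta^2$ with nonnegative coefficients and no constant term. The first step, where the times are being drawn, contributes at most $1/q$ times this bound. Hence $\sum_th_t^2\le(k+\frac12)(2-\sqrt2)\delta^2\le D$.

Take $g=4\epsilon\delta^{-k}\prod_i\zeta_i$, which lies in $[-1,1]$. Then $\bar g$ is $4\epsilon$ times the product of the block averages of the actions. So $\mu=4\epsilon$ and $\nu=16\epsilon^2q^{-k}$. By (14), error at most $\epsilon$ requires $n\ge q^k/(128\epsilon^2)$. The claim follows from $k\ge k_*/3$ and $eH/k_*\le e(q+1)\le q^4$.

For prediction, use this scheme with its accuracy parameter set to $1/4$. Then $k_*=\lfloor D\rfloor$, $\mu=1$ and $\nu=q^{-k}$. On the instances in (15), the target return is identically zero. Tightness therefore requires $n\ge(1-\alpha-\epsilon)^2q^k/2$, and $q^k\ge(eH/D)^{D/24}$. ∎

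### D. Bounded weights do not suffice

One might hope to replace the pathwise budget by a bound on the KL divergence between the path laws, or on the weights themselves. Neither is possible.

**Theorem 4.** *Consider the instances satisfying Assumption 1 and $L\le2$. They have $w\le2$, and their path laws are at KL divergence at most $\log2$. If $\log n=o(H)$, both conclusions of Theorem 1(ii) hold for this class.*

*Proof.* The first signal selects a uniform time $t_*\le H$. The scheme records $a_{t_*}$. If this action is $-1$, it also records all later actions. Otherwise it records nothing more. Thus $L=2\cdot\mathbf 1\{a_{t_*}=1\}$.

Fix $\tau\in(0,1)$. Write $1^j$ for a string of $j$ ones, and set
$$f(a)=\frac{\big(H^{-1}\sum_ta_t-\tau\big)_+}{1+\tau},\qquad g=f(1^H)+H\big[f(1^{t_*-1},a_{t_*:H})-f(1^{t_*},a_{t_*+1:H})\big].$$
The bracket vanishes when $a_{t_*}=1$, so $g$ is a function of the signals. The first term of $g$ equals $(1-\tau)/(1+\tau)$ and the second lies in $[-2/(1+\tau),0]$. Hence $|g|\le1$.

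Averaging over $t_*$ telescopes and gives $\bar g=f$. Therefore $\mu=(1-\tau)/(1+\tau)$, and Hoeffding's inequality gives $\nu\le e^{-H\tau^2/2}$. Apply Proposition 6, and let $H\to\infty$ and then $\tau\to0$. ∎

### E. Scope

The coverage guarantee requires known policies and an upper bound on the budget. Theorem 3 with $D=H$ shows that some restriction is unavoidable.

The lower bounds are worst-case statements and use state spaces much larger than the sample. Small state spaces or known models may allow fewer trajectories. In the inventory benchmark of [1], individual orders have large effects, so $D$ is of order $H$ and we claim no improvement there.

Rewards count toward the budget, so a reward that reveals the action can exhaust it. A known running cost $c_t(x_t,a_t)\in[0,1/H]$ can be replaced by its average under $\pi_t(\cdot|x_t)$, which depends only on the state. By the Azuma–Hoeffding inequality, this changes the target return by at most $\sqrt{\log(2/\epsilon)/(2H)}$ with probability at least $1-\epsilon$.

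## VIII. Conclusion

Outcome likelihood ratios can be used without knowing the dynamics. In the diffusive regime, not knowing them raises the sample size from about $e^\kappa$ to about $(H/\kappa)^\kappa$, and Poisson-smoothed polynomial weights attain this threshold. For general dynamics, the cost is $(eH/D)^{\Theta(D)}$. The sharp exponent for systems with large jumps remains open, as does the additional cost of an unknown behavior policy.
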